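# Identifiability, Stability and Gradient Design for the Multi-Tensor Model in Diffusion MRI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion magnetic resonance imaging infers the orientation of nerve fibers from signals measured along finitely many gradient directions. Wong et al. (2014) showed that the signal on the whole sphere identifies the directions of $J$ axially symmetric tensors. This paper strengthens their theorem in three ways, for tensors of arbitrary shape and without any separation assumption. First, every design whose covering radius is below $\pi/(8J-4+CL^2/J)$ identifies the model, where $L$ bounds the $b$-weighted anisotropy and $C$ is an absolute constant. The threshold cannot exceed $\pi/(8J-4)$, so it is determined up to a relative error $O(L^2/J^2)$. Second, an explicit design of $8J^2-1$ directions identifies the model with no bound on the anisotropy. Third, the noise amplification of every design is bounded from above and below through its covering radius. As a result, order $J(J+L)$ directions are necessary and sufficient for stable recovery of the signal.

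## 1. Introduction

Diffusion magnetic resonance imaging (dMRI) measures the mobility of water along a fixed set of gradient directions, called the design below. Water moves most freely along fiber bundles, so these measurements carry information about their orientation. Crossing bundles within a voxel are commonly described by the multi-tensor model of Tuch et al. (2002).

At a single $b$-value the tensors in this model are not identifiable (Scherrer and Warfield, 2010). Wong et al. (2014, Theorem 1) showed that, for axially symmetric tensors, a reduced set of parameters containing the fiber directions is identifiable for any number $J$ of tensors. Their theorem places no condition on the design and concerns the signal as a function on the whole sphere. In that setting, axial symmetry can be removed by the work of Kent (1983) on directional mixtures.

However, a scanner samples only finitely many directions. The strongest applicable results we know of are generic. An identifiable analytic model with $d$ parameters is identified by almost every set of $2d+1$ measurements (Sontag, 2002; Amir et al., 2023; Alberti et al., 2026). Here this means $12J+1$ directions. These theorems cannot certify a given design, and they give no stability estimate. Cârstea (2026) obtains Hölder stability from a finite set of measurements, but the set and the constants are not effective. Within dMRI, the number of directions has been chosen from the observed angular frequency content of the signal (Tournier, Calamante and Connelly, 2013).

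For band-limited functions there is a classical criterion. A spherical polynomial of degree $n$ is determined by its values on any set of covering radius less than $\pi/(2n)$. This follows from a lemma of Riesz (1914); see Zhao (2022) and Glazyrin, Karasev and Polyanskii (2023, Theorem 1.1), and see Jetter, Stöckler and Ward (1999) for the related norming inequalities. A multi-tensor signal is not band limited. Moreover, two such signals can cancel to high order, so the frequency content of each says little about that of their difference. The goal of this paper is to show that the difference nevertheless obeys the sampling theorem for degree $4J-2$, up to a correction that vanishes as $J$ grows.

The argument has three steps.

**Step 1:** Restrict the difference to a great circle. A generating function of its Fourier coefficients is shown to be a rational function of degree at most $2J$ times a factor without zeros. The tool is the similarity principle of Bers (1953) and Vekua (1962). Its use for the modified Helmholtz equation, which underlies the model, is close to Duffin (1971).

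**Step 2:** Deduce a band limit relative to the size of the difference, however much cancellation occurs. The nearest estimate we know of is for Gaussians of unequal widths on the line (arXiv:2612.31705, Theorem 8.1). It loses a factor $\exp\{O(N\log N)\}$ for $N$ terms, which would be too much here.

**Step 3:** Extend Riesz's comparison with a cosine to functions with a small Fourier tail, and apply it at a maximum of the difference.

Section 2 sets up the model. Sections 3 and 4 state the results on identifiability and stability, and Section 5 discusses their limits. All proofs are in the Supplemental Material that follows the references.

## 2. Tensor models

The noiseless signal along a unit vector $u\in\mathbb R^3$ is
$$
\bar S(u)=S_0\sum_{j=1}^Jp_j\exp(-b\,u^\top D_ju),
$$
where the $D_j$ are positive definite, the $p_j$ are positive with sum one, and $S_0$ and $b$ are known. Let $\xi_j$ be the smallest eigenvalue of $D_j$, and put $A_j=b(D_j-\xi_jI)$ and $\tau_j=p_je^{-b\xi_j}$. Then $\bar S=S_0F_G$, where
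$$
F_G(u)=\sum_{j=1}^J\tau_j\exp(-u^\top A_ju),\qquad G=\sum_{j=1}^J\tau_j\delta_{A_j}. \tag{1}
$$
The measure $G$ records the weights $\tau_j$ and the eigenspaces and eigenvalue gaps of the tensors. The model of Wong et al. (2014) is the case $A_j=b\alpha_jv_jv_j^\top$, with unit fiber directions $v_j$.

For $J\ge1$ and $L>0$, let $\mathcal G(J,L)$ be the set of positive measures of mass less than one with at most $J$ atoms, each atom being a singular positive semidefinite matrix with eigenvalues at most $L$. Thus $L$ bounds $b\{\lambda_{\max}(D_j)-\lambda_{\min}(D_j)\}$. Write $\mathcal G(J,\infty)$ for the union over $L$.

A design $\mathcal U$ is a set of $m$ unit vectors, with $u$ and $-u$ identified. Its covering radius is
$$
\rho(\mathcal U)=\max_{\|v\|=1}\ \min_{u\in\mathcal U}\ \arccos|u^\top v|.
$$
The design *identifies* a class if $F_G=F_{G'}$ on $\mathcal U$ implies $G=G'$ within that class. Throughout, $C$ denotes an absolute constant whose value may change.

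## 3. Identifiability from finitely many directions

### 3.1. Designs with small covering radius

The main result gives a condition that can be checked from the gradient table, and shows that the condition is sharp.

**Theorem 1.** *Let $J\ge1$ and $L>0$.*

*(a) Every design with*
$$
\rho(\mathcal U)<\frac{\pi}{8J-4+CL^2/J}
$$
*identifies $\mathcal G(J,L)$. If $L\le2J/3$, one may take $C=30$.*

*(b) For every $\varepsilon>0$ there are a design with $\rho(\mathcal U)<\pi/(8J-4)+\varepsilon$ and $G,G'\in\mathcal G(J,L)$ such that $F_G=F_{G'}$ on $\mathcal U$. Each of $G$ and $G'$ consists of $J$ axially symmetric fibers, and they have no fiber direction in common.*

The proof is in Section S5.3. If $\rho_*(J,L)$ denotes the infimum of the covering radii of designs that fail to identify $\mathcal G(J,L)$, the theorem gives
$$
8J-4\ \le\ \frac{\pi}{\rho_*(J,L)}\ \le\ 8J-4+\frac{CL^2}{J}.
$$
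For fixed $L$, this determines both the leading term and the constant term as $J\to\infty$. Since $L$ is arbitrary, part (a) contains Theorem 1 of Wong et al. (2014).

### 3.2. An explicit design

For designs lying on great circles, the bound on the anisotropy is unnecessary.

**Theorem 2.** *A design containing $4J-1$ directions on each of $2J+1$ distinct great circles identifies $\mathcal G(J,\infty)$.*

The proof is in Section S5.1. If the circles share one sampled direction, the design has $8J^2-1$ directions. For example, 31 directions placed in this way identify any two tensors in the sense of (1).

## 4. Stability

Identifiability alone allows very different signals to be almost equal on the design. To measure this, define the noise amplification
$$
K(\mathcal U)=\sup_{G\ne G'\in\mathcal G(J,L)}\frac{\|F_G-F_{G'}\|_\infty}{\max_{u\in\mathcal U}|F_G(u)-F_{G'}(u)|},
$$
where $\|\cdot\|_\infty$ is the maximum over the sphere. If all measurement errors are at most $\varepsilon$, any member of $\mathcal G(J,L)$ that fits the data within $\varepsilon$ reproduces the true signal within $2K\varepsilon$ in every direction. Under Rician noise of level $\sigma$, one may take $\varepsilon=\sigma\sqrt{2\log(m/\gamma)}$ with probability at least $1-\gamma$.

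**Theorem 3.** *Let $\mathcal U$ be any design and $\rho=\rho(\mathcal U)$. Each upper bound below is asserted when the argument of the cosine is less than $\pi/2$.*

*(a) For all $J\ge1$ and $L>0$,*
$$
\cosh\{\sqrt{J(J+L)}\,\rho\}\le K(\mathcal U)\le\frac1{\cos\{C\sqrt{J(J+L)}\,\rho\}}.
$$

*(b) If $L\le J$, then*
$$
\cosh\{(4J-2)\rho\}\le K(\mathcal U)\le\frac1{\cos\{(4J-2+20L)\rho\}}.
$$

**Corollary 4.** *Every design of $m$ directions has $K(\mathcal U)\ge\cosh\sqrt{2J(J+L)/m}$. The smallest size of a design with $K(\mathcal U)\le2$ lies between $J(J+L)$ and $CJ(J+L)$.*

Both are proved in Section S5.2. In particular, $12J+1$ generic directions identify the model, but every design of that size has amplification growing at least exponentially in $\sqrt J$.

## 5. Discussion

Multi-tensor signals have a sampling theory close to that of spherical polynomials. At fixed anisotropy the effective degree is asymptotic to $4J-2$. At large anisotropy, the number of directions needed for stability grows linearly in the $b$-value.

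Several questions remain. We do not know whether $\rho_*(J,L)$ equals $\pi/(8J-4)$ exactly. For $L\gg J$, Theorems 1 and 3 only place it between a multiple of $(JL)^{-1/2}$ and that value. In this regime the lower bound of Theorem 3(a) uses oblate tensors, so the axially symmetric fiber model might need fewer directions. The constants 20 and 30 are not optimized, and they are too large to certify crossing fibers at typical anisotropy for the 41-direction design used by Wong et al. (2014). Finally, $K$ concerns the signal: it transfers any whole-sphere bound on the parameters to the design, but does not itself supply one.

## References

- Alberti, G. S., Poletti, D., Sanna, S. and Santacesaria, M. (2026). Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.
- Amir, T., Gortler, S. J., Avni, I., Ravina, R. and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. arXiv:2306.06529.
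- Bers, L. (1953). *Theory of Pseudo-Analytic Functions.* New York University.
- Cârstea, C. I. (2026). Hölder stability from exact uniqueness for finite-dimensional analytic inverse problems. arXiv:2605.06354.
- Duffin, R. J. (1971). Yukawan potential theory. *J. Math. Anal. Appl.* **35**.
- Glazyrin, A., Karasev, R. and Polyanskii, A. (2023). Covering by planks and avoiding zeros of polynomials. *Int. Math. Res. Not.*; arXiv:2112.05382.
- Hayman, W. K. (1994). *Multivalent Functions*, 2nd ed. Cambridge University Press.
- Jetter, K., Stöckler, J. and Ward, J. D. (1999). Error estimates for scattered data interpolation on spheres. *Math. Comp.* **68**.
- Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proc. 42nd ACM STOC.*
- Kent, J. T. (1983). Identifiability of finite mixtures for directional data. *Ann. Statist.* **11**.
- Rényi, A. (1952). On projections of probability distributions. *Acta Math. Acad. Sci. Hungar.* **3**.
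- Riesz, M. (1914). Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. Dtsch. Math.-Ver.* **23**.
- Scherrer, B. and Warfield, S. K. (2010). Why multiple b-values are required for multi-tensor models. *Proc. IEEE ISBI.*
- *Sharp Gaussian approximation on the line* (2026). arXiv:2612.31705.
- Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* **12**.
- Tournier, J.-D., Calamante, F. and Connelly, A. (2013). Determination of the appropriate b value and number of gradient directions for high-angular-resolution diffusion-weighted imaging. *NMR Biomed.* **26**.
- Tuch, D. S. et al. (2002). High angular resolution diffusion imaging reveals intravoxel white matter fiber heterogeneity. *Magn. Reson. Med.* **48**.
- Vekua, I. N. (1962). *Generalized Analytic Functions.* Pergamon.
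- Wong, R. K. W., Lee, T. C. M., Paul, D. and Peng, J. (2014). Fiber direction estimation, smoothing and tracking in diffusion MRI. arXiv:1406.0581.
- Zhao, Y. (2022). Exploring a planet, revisited. *Amer. Math. Monthly* **129**.

# Supplemental Material

## S1. Signals along a great circle

Parametrize a great circle by $u(t)=e_1\cos(t/2)+e_2\sin(t/2)$, with $e_1,e_2$ orthonormal. One period $2\pi$ visits each direction once. For a symmetric matrix $A$,
$$
-u(t)^\top Au(t)=c(A)+\beta(A)e^{it}+\overline{\beta(A)}e^{-it},
$$
where $c(A)$ is real and $\beta(A)$ is real-linear in $A$. The oscillation of this function is $4|\beta(A)|$, so atoms of $\mathcal G(J,L)$ have $|\beta(A)|\le L/4$. A difference $F_G-F_{G'}$ therefore restricts to
$$
f(t)=\sum_{j=1}^Nw_jE(\beta_j,t),\qquad E(x,t)=\exp(xe^{it}+\bar xe^{-it}), \tag{S1}
$$
with $N=2J$ and real $w_j$. Zero weights and repeated nodes $\beta_j$ are allowed.

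Let $\varphi_k(x)$ and $f_k$ be the $k$th Fourier coefficients of $E(x,\cdot)$ and $f$. Then
$$
f_k=\sum_jw_j\varphi_k(\beta_j),\qquad \varphi_{-k}=\overline{\varphi_k},\qquad \bar\partial\varphi_k=\varphi_{k+1},
$$
where $\bar\partial=\partial/\partial\bar x$.

Fix $a>0$, put $\mathbb B=\{|x|<a\}$, and abbreviate the modified Bessel value $I_{|k|}(2a)$ to $I_k$. On $|x|=a$ we have $\varphi_k(x)=(x/a)^kI_k$. The recurrence $a(I_k-I_{k+2})=(k+1)I_{k+1}$ and the inequalities $I_k\ge I_{k+1}>0$ give, for $k\ge0$,
$$
\max\Big\{1,\frac{k+1}a\Big\}\le\frac{I_k}{I_{k+1}}\le1+\frac{k+1}a. \tag{S2}
$$

We use standard properties of the Cauchy transform
$$
\mathcal Cg(x)=\frac1\pi\int_{\mathbb B}\frac{g(y)}{x-y}\,dA(y)
$$
(Vekua, 1962, Chapter I). It maps $L^\infty(\mathbb B)$ boundedly into Hölder continuous functions on $\mathbb C$, and $\bar\partial\mathcal Cg=g1_{\mathbb B}$ in distributions. For $|x|>a$ it is holomorphic, with $|\mathcal Cg(x)|\le a^2\|g\|_\infty/(|x|-a)$.

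If $V$ is continuous and $\bar\partial V=1_{\mathbb B}\,gV$ on an open set, then $Ve^{-\mathcal Cg}$ is holomorphic there, by Weyl's lemma. This is the *similarity principle*. The product rule and Green's formula are valid for continuous functions with locally bounded $\bar\partial$ derivative, by mollification.

## S2. A factorization

**Proposition S1.** *Let $\beta_1,\dots,\beta_N\in\mathbb B$ and $c_1,\dots,c_N\in\mathbb C$. Put $P(x)=\prod_j(x-\beta_j)$ and*
$$
g_k=\sum_j\{c_j\varphi_k(\beta_j)-\bar c_j\varphi_{k+1}(\beta_j)\}.
$$
*Then, for $|x|>a$,*
$$
\sum_{k\ge0}\frac{a^kg_k}{I_k}\,x^{-k-1}=e^{s(x)}\frac{Q(x)}{P(x)}, \tag{S3}
$$
*where $Q$ is a polynomial of degree less than $N$, and $s$ is holomorphic with $|s(x)|\le a^2/(|x|-a)$.*

*Proof.* We may assume the nodes distinct: otherwise merge them, and afterwards multiply $P$ and $Q$ by the missing factors. Let $\omega=P/\bar P$. For a polynomial $Q_0$ of degree less than $N$, consider the equation
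$$
V=Q_0+\mathcal C(\omega\bar V). \tag{S4}
$$
A continuous solution on $\overline{\mathbb B}$ extends to $\mathbb C$ by (S4). Put $s=\mathcal C(\omega\bar V/V)$, taking the quotient to be zero where $V=0$. By the similarity principle, $V=e^sQ$ with $Q$ entire. Since $s\to0$ and $V-Q_0\to0$ at infinity, $Q$ is a polynomial of degree less than $N$, and $Q=0$ if and only if $Q_0=0$.

In particular, the homogeneous equation has only the zero solution. The real-linear operator $V\mapsto\mathcal C(\omega\bar V)$ is compact on $C(\overline{\mathbb B})$, so (S4) is uniquely solvable for every $Q_0$.

If $V$ vanishes at all $N$ nodes, then $Q=0$. Hence the real-linear map $Q_0\mapsto(V(\beta_j))_j\in\mathbb C^N$ is injective, and so bijective. Choose $Q_0$ such that $V(\beta_j)=c_jP'(\beta_j)$, and set $W=V/P$. Then $\bar\partial W=1_{\mathbb B}\bar W$ away from the nodes, and $(x-\beta_j)W(x)\to c_j$ as $x\to\beta_j$. Outside the disc, $W=e^sQ/P=\sum_{k\ge0}M_kx^{-k-1}$.

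To find $M_k$, take $\gamma\in\mathbb C$ and $h=\gamma\varphi_k-\bar\gamma\varphi_{-k-1}$. Then $\bar\partial h=-\bar h$, so $\bar\partial(hW)=h\bar W-\bar hW$ is purely imaginary in $\mathbb B$ away from the nodes. Apply Green's formula to $\mathbb B$ with small discs around the nodes removed, shrink those discs, and take real parts:
$$
\operatorname{Re}\frac1{2\pi i}\oint_{|x|=a}hW\,dx=\operatorname{Re}\sum_jc_jh(\beta_j)=\operatorname{Re}(\gamma g_k).
$$
On the circle, $h=\gamma I_k(x/a)^k-\bar\gamma I_{k+1}(x/a)^{-k-1}$, and the second term contributes nothing to the integral. The left side is thus $\operatorname{Re}(\gamma I_ka^{-k}M_k)$. As $\gamma$ is arbitrary, $M_k=a^kg_k/I_k$. ∎

For $f$ as in (S1), the choices $c_j=w_j$ and $c_j=iw_j$ give, respectively,
$$
g_k=f_k-f_{k+1}\qquad\text{and}\qquad g_k=i(f_k+f_{k+1}). \tag{S5}
$$

## S3. Band limits

In this section $f$ has the form (S1), with $N\ge2$ and all nodes in $\mathbb B$, and $f(0)=\|f\|_\infty=1$. We seek $\Omega$ such that
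$$
f(t)\ge\cos\Omega t\qquad\text{for }|t|\le\pi/(2\Omega). \tag{S6}
$$
If (S6) holds for one $\Omega$, it holds for all larger values.

### S3.1. Moderate anisotropy

**Lemma S2.** *For every integer $\nu\ge1$, (S6) holds with $\Omega=\nu+\Delta$, where $\Delta=\sum_{l\ge1}(l+1)^2|f_{\nu+l}|$.*

*Proof.* For $k>\nu$, let $r$ be the number of integers $p\ge1$ with $k_p:=k-(2p-1)\nu>0$. Then $|k-2r\nu|\le\nu$, and telescoping gives
$$
e^{ikt}=e^{i(k-2r\nu)t}+2ir\sin\nu t+2i\sin\nu t\sum_{p=1}^r(e^{ik_pt}-1).
$$
If $k=\nu+l$, then $\sum_pk_p\le(l+1)^2/4$. Substitute this identity and its conjugate into the Fourier series of $f$. We obtain $f=T+H\sin\nu t$, where $T$ is a real trigonometric polynomial of degree at most $\nu$ and $|H(t)|\le\Delta|t|$. It follows that $T(0)=1$, $T'(0)=0$ and $|T(l\pi/\nu)|\le1$ for all integers $l$.

Riesz's argument applies to $T$. For $0<\varepsilon<1$, consider
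$$
(1-\varepsilon)T(t)+\varepsilon\frac{1+\cos t}2-\cos\nu t.
$$
It has strictly alternating signs at $l\pi/\nu$ for $1\le l\le2\nu-1$, positive at the first and last of these points. This gives $2\nu-2$ zeros, and there is a double zero at $0$. There can be no others, so the function is nonnegative on $|t|\le\pi/\nu$. Letting $\varepsilon\to0$ gives $T(t)\ge\cos\nu t$ there.

For $0\le t\le\pi/\{2(\nu+\Delta)\}$, concavity of the cosine now yields
$$
f(t)\ge\cos\nu t-\Delta t\sin\nu t\ge\cos\{(\nu+\Delta)t\}.
$$
Negative $t$ is treated in the same way. ∎

**Proposition S3.** *Suppose that $R:=N/3\ge2a$, and put*
$$
\eta=\frac{2a^2}R+\frac{|\sum_j\beta_j|}R+\frac{\sum_j|\beta_j|^2}{R^2}.
$$
*Then*
$$
\sum_{l\ge1}9^l|f_{N-1+l}|^2\le\eta^2e^{4\eta}, \tag{S7}
$$
*and (S6) holds with $\Omega=N-1+7\eta$.*

*Proof.* Take either sequence in (S5), and let $Y$ be $x^N$ times (S3). Then $Y=Qe^Z$, where
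$$
Z=s-\sum_j\log(1-\beta_j/x)
$$
is holomorphic outside $\overline{\mathbb B}$ and vanishes at infinity. Expanding the logarithms and using $R-a\ge R/2$ shows that $|Z|\le\eta$ on $|x|=R$.

Split $Y=Y_++Y_-$ into nonnegative and negative powers of $x$. Let $\Pi_-$ be the orthogonal projection onto negative powers in $L^2(|x|=R)$. The function $Ye^{-Z}=Q$ has no negative powers, while $Y_-e^{-Z}$ has only negative powers. Hence
$$
Y_-e^{-Z}=-\Pi_-\{Y_+(e^{-Z}-1)\},
$$
and so $\|Y_-\|_2\le e^\eta(e^\eta-1)\|Y_+\|_2\le\eta e^{2\eta}\|Y_+\|_2$. With $v_k=a^k/(I_kR^k)$, this reads
$$
\sum_{k\ge N}v_k^2|g_k|^2\le\eta^2e^{4\eta}\sum_{k=0}^{N-1}v_k^2|g_k|^2.
$$

By (S2), $v_{k+1}/v_k\ge(k+1)/R$. Therefore $v_{N-1+l}\ge3^lv_{N-1}$. Also $v_k\le v_{N-1}$ for $k<N-1$, because the geometric mean of $k+1,\dots,N-1$ is at least $\{(N-1)!\}^{1/(N-1)}\ge N/e>R$. Thus
$$
\sum_{l\ge1}9^l|g_{N-1+l}|^2\le\eta^2e^{4\eta}\sum_{k\ge0}|g_k|^2.
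$$
Add these inequalities for the two sequences in (S5). The two values of $|g_k|^2$ sum to $2(|f_k|^2+|f_{k+1}|^2)$, and $\sum_{k\ge0}(|f_k|^2+|f_{k+1}|^2)\le1$ by Parseval's identity. This proves (S7).

Finally, apply Lemma S2 with $\nu=N-1+r$ and $r=\lfloor2\eta\rfloor$. Since $\sum_{l\ge1}(l+1)^49^{-l}<3.3$, the Cauchy–Schwarz inequality gives
$$
\Delta\le\sqrt{3.3}\;3^{-r}\eta e^{2\eta}\le\sqrt{3.3}\,e\,\eta\le5\eta.
$$
Hence $\nu+\Delta\le N-1+7\eta$. ∎

### S3.2. Large anisotropy

**Proposition S4.** *If $a\ge N$, then (S6) holds with $\Omega=C\sqrt{Na}$.*

*Proof.* Put $\delta=\sqrt{N/a}\le1$. For either sequence in (S5), define
$$
\psi(\zeta)=\sum_{k\ge0}\frac{I_0}{I_k}g_ke^{ik\zeta}\quad(\operatorname{Im}\zeta>0),\qquad B(y)=\sup_{\operatorname{Im}\zeta\ge y}|\psi'(\zeta)|.
$$
We first show that
$$
\Big|\sum_{k\ge0}kg_ke^{ik\zeta}\Big|\le e^{CN}/\delta\qquad\text{for }|\operatorname{Im}\zeta|\le\delta. \tag{S8}
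$$
This is trivial when $\psi$ is constant, so assume it is not.

*(i) A doubling inequality.* Adding a node at $0$ with coefficient $-c$ replaces $g_0$ by $g_0-c$ and changes no other $g_k$. By Proposition S1 with $N+1$ nodes and $x=ae^{-i\zeta}$, we get $\psi-c=I_0e^sQ/P$ for some $s$ and some polynomial $Q$ of degree at most $N$. So $\psi$ takes each value at most $N$ times, with multiplicity, on any disc of radius less than $\pi$ in the upper half-plane.

Such multivalence limits growth (cf. Hayman, 1994), and we give the argument. For real $t$, let $\zeta_0=t+3i\delta$ and
$$
\Phi(z)=\frac{\psi(\zeta_0+3\delta z)-\psi(\zeta_0)}{\delta B(2\delta)},\qquad|z|<1.
$$
Then $\Phi(0)=0$ and $|\Phi|<1$ for $|z|<1/3$. For real $\alpha$, Jensen's formula bounds the mean of $\log|\Phi-e^{i\alpha}|$ on any circle $|z|=r<1$ by $N\log3$. Averaging over $\alpha$ gives the same bound for the mean of $\log^+|\Phi|$.

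The Poisson inequality then yields $|\Phi|\le3^{11N}$ on $|z|\le5/6$. Cauchy's estimate at $z=-2i/3$ gives
$$
B(\delta)\le2\cdot3^{11N}B(2\delta)\le e^{13N}B(2\delta).
$$

*(ii) A bound for $B(\delta)$.* Let $q=\lceil16N/\delta\rceil$, so that $q\delta\le17N$ and $q^2/a\le289N$. Let $\mathcal V$ be the de la Vallée Poussin operator, acting on horizontal lines. Its symbol $\chi_k$ equals one for $|k|\le q$ and decreases linearly to zero at $|k|=2q$. Its norm on $L^\infty$ is at most 3.

The function $\psi'-\mathcal V\psi'$ has only frequencies above $q$, and is bounded by $4B(\delta)$ on $\operatorname{Im}\zeta=\delta$. By the Schwarz lemma, on $\operatorname{Im}\zeta=2\delta$ it is bounded by $4e^{-q\delta}B(\delta)\le B(2\delta)/2$. The maximum principle now gives
$$
B(2\delta)\le2\sup_{\mathbb R}|\mathcal V\psi'|.
$$

On $\mathbb R$, the function $\mathcal V\psi'$ is the convolution of $(1-e^{-it})f$ or $i(1+e^{-it})f$ with the kernel $\Lambda$ whose Fourier coefficients are $\lambda_k=ik\chi_kI_0/I_k$ for $0\le k\le2q$ and zero otherwise. By (S2), $I_0/I_k\le e^{k^2/a}$, and therefore
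$$
|\lambda_k|\le qe^{CN},\qquad|\lambda_{k+1}-\lambda_k|\le e^{4q^2/a}(3+4q^2/a)\le e^{CN}.
$$
Split the integral of $|\Lambda|$ at $|t|=1/q$. Applying the Cauchy–Schwarz and Parseval inequalities to $\Lambda$ and to $(1-e^{it})\Lambda$ gives
$$
\|\Lambda\|_1\le Cq^{-1/2}\Big(\sum_k|\lambda_k|^2\Big)^{1/2}+Cq^{1/2}\Big(\sum_k|\lambda_{k+1}-\lambda_k|^2\Big)^{1/2}\le qe^{CN}.
$$
Together with (i), this shows that $B(\delta)\le e^{CN}/\delta$.

*(iii) Proof of (S8).* Termwise integration gives
$$
\sum_{k\ge0}ikg_ke^{ik\zeta}=\frac1{2\pi I_0}\int_0^{2\pi}\psi'(t+i\delta)\,e^{2a\cos(\zeta-t-i\delta)}\,dt.
$$
For $|\operatorname{Im}\zeta|\le\delta$, the mean over $t$ of the modulus of the exponential is at most $I_0\exp\{2a(\cosh2\delta-1)\}\le I_0e^{CN}$. This proves (S8).

*(iv) Conclusion.* By (S5), $f_k$ is a fixed linear combination of the two values of $g_k$. Since $f$ is real on $\mathbb R$, (S8) gives $|f'|\le e^{CN}/\delta$ on the strip $|\operatorname{Im}\zeta|\le\delta$. Hence $|f|\le e^{C_1N}$ there, for an absolute constant $C_1\ge1$.

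The three lines theorem improves this to $|f(t+iy)|\le e^{C_1N|y|/\delta}$ for $|y|\le\delta$. Cauchy's estimate on discs of radius $\delta/(C_1N)$ gives $|f''|\le CN^2/\delta^2=CNa$ on $\mathbb R$. Thus $f(t)\ge1-CNa\,t^2$. As $\cos y\le1-y^2/3$ for $|y|\le\pi/2$, (S6) follows. ∎

## S4. Counting zeros

The next lemma is a circular analogue of the bound of Kalai, Moitra and Valiant (2010) for Gaussian densities on the line, which they prove by heat flow.

**Lemma S5.** *If the nodes in (S1) are distinct and some $w_j\ne0$, then $f$ has at most $2N-2$ distinct zeros in a period.*

*Proof.* Suppose that $f$ vanishes at distinct points $t_1,\dots,t_{2N-1}$ of a period, and choose a further point $t_{2N}$. For $d\in\mathbb R^{2N}$, put
$$
h_d(x)=\sum_{l=1}^{2N}d_le^{it_l/2}E(x,t_l).
$$
Then $\bar\partial h_d=\overline{h_d}$.

We claim that $h_d$ has at most $N-1$ zeros when $d\ne0$. This is clear if only one $d_l$ is nonzero. Otherwise, consider $x=ae^{-it}$ with $a$ large, where $E(x,t_l)=e^{2a\cos(t-t_l)}$. The points $t_l$ with $d_l\ne0$ cut the circle into at most $2N$ closed arcs.

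On each arc, all other terms are uniformly negligible, as $a\to\infty$, compared with the larger of the two endpoint terms. The two endpoint coefficients $d_le^{it_l/2}$ are linearly independent over $\mathbb R$, so some real-linear functional equals one on both. For large $a$, this functional is positive on $h_d$ along the arc. The argument of $h_d$ therefore changes by less than $\pi$ on each arc, and its winding number is less than $N$. By the similarity principle, the winding number bounds the number of zeros in $\mathbb B$. This proves the claim.

It follows that $d\mapsto(h_d(\beta_j))_j$ is injective, hence a bijection from $\mathbb R^{2N}$ onto $\mathbb C^N$. So $\sum_jw_jh_d(\beta_j)$ takes every complex value. But this sum equals $d_{2N}e^{it_{2N}/2}f(t_{2N})$, which lies on a fixed real line, a contradiction. ∎

## S5. Proofs of the theorems

Throughout, $N=2J$ and $n=2(N-1)=4J-2$. Let $T_n$ be the Chebyshev polynomial. Its zeros are $\pm\cos\theta_k$, where $\theta_k=(2k-1)\pi/(2n)$ for $1\le k\le N-1$.

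### S5.1. Proof of Theorem 2

We choose a projection that separates one atom from all atoms of the opposite sign, as in Rényi (1952). Let $G\ne G'$. Exchanging them if necessary, $G-G'$ has a positive atom $A$. It has at most $J$ negative atoms $A'$.

If $\beta(A)=\beta(A')$ on a great circle, the quadratic form of $A-A'$ is constant on that circle. By the Courant–Fischer theorem, the constant is the middle eigenvalue $\mu$ of $A-A'$. The matrix $A-A'-\mu I$ is nonzero, since $A\ne A'$ and both have smallest eigenvalue zero. Its form thus vanishes on at most two planes.

Consequently, on one of the $2J+1$ circles, $\beta(A)\ne\beta(A')$ for every negative atom. After equal nodes are merged, the weight at $\beta(A)$ is positive. By Lemma S5, $F_G-F_{G'}$ vanishes in at most $4J-2$ directions on that circle, so it does not vanish on the design. ∎

In particular, $F_G-F_{G'}$ is not identically zero when $G\ne G'$.

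### S5.2. Proofs of Theorem 3 and Corollary 4

*Upper bounds.* Rescale $F=F_G-F_{G'}$ so that $F(u_0)=\|F\|_\infty=1$ at some $u_0$. Choose $u_1\in\pm\mathcal U$ within angle $\rho$ of $u_0$, and restrict $F$ to a great circle through both points, with $u(0)=u_0$. Then $u_1=u(t)$ with $|t|\le2\rho$. Hence (S6) implies
$$
\max_{\mathcal U}|F|\ge\cos(2\Omega\rho)\qquad\text{whenever }2\Omega\rho<\pi/2. \tag{S9}
$$
Proposition S4 with $a=N+L$ gives the upper bound in (a).

For (b), take $a=L/3$, so that $2a\le R=2J/3$. Since $|\beta_j|\le L/4$ and $L\le J$,
$$
\eta\le\frac{L^2}{3J}+\frac{3L}4+\frac{9L^2}{32J}\le1.37L.
$$
Proposition S3 then gives $2\Omega\le4J-2+20L$.

*Lower bounds.* A real polynomial of degree $N-1$ with only positive roots has strictly alternating coefficients, $J$ of each sign. We use this to build differences of two members of $\mathcal G(J,L)$, after multiplication by a small constant. Let $v$ be a direction at angular distance $\rho$ from $\mathcal U$, and put $y=(u^\top v)^2$.

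First fix $0<\rho'<\rho$, put $y_k=\cos^2\rho'\cos^2\theta_k$, and consider
$$
\prod_{k=1}^{N-1}\frac{e^{-hy_k}-e^{-hy}}h,\qquad0<h\le L/N.
$$
This is such a difference, with atoms $jh\,vv^\top$ for $0\le j<N$. As $h\to0$, it converges uniformly to a nonzero multiple of $T_n(u^\top v/\cos\rho')$. The latter polynomial is bounded by one on $\mathcal U$. Its value at $v$ is at least $T_n(\cosh\rho')=\cosh n\rho'$, since $1/\cos\rho'\ge\cosh\rho'$. Letting $\rho'\uparrow\rho$ gives $K\ge\cosh n\rho$.

Next let $h=L/(N-1)$, and consider
$$
T_n\big(\exp\{h(\sin^2\rho-1+y)/2\}\big).
$$
This is a polynomial of degree $N-1$ in $e^{-h(1-y)}$ with positive roots. It is therefore a difference with atoms $jh(I-vv^\top)$ for $0\le j<N$. It is bounded by one on $\mathcal U$. Since $e^{x^2/2}\ge\cosh x$, its value at $v$ is at least
$$
\cosh(n\sqrt h\sin\rho)\ge\cosh\{(4/\pi)\sqrt{JL}\,\rho\}.
$$
Finally, $\max\{2J,(4/\pi)\sqrt{JL}\}\ge\sqrt{J(J+L)}$, because $1/4+\pi^2/16<1$. Together these prove both lower bounds. ∎

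*Proof of Corollary 4.* The $2m$ caps of radius $\rho$ centered on $\pm\mathcal U$ cover the sphere. Hence $m(1-\cos\rho)\ge1$ and $\rho\ge\sqrt{2/m}$. Theorem 3(a) gives the first claim. Since $\cosh\sqrt2>2$, it also gives $m\ge J(J+L)$ whenever $K\le2$.

Conversely, for $0<r<\pi/2$, a maximal $r$-separated set of directions has covering radius at most $r$. By comparing areas, it has at most $C/r^2$ elements. Take $r$ to be a small absolute multiple of $\{J(J+L)\}^{-1/2}$ and apply Theorem 3(a). ∎

### S5.3. Proof of Theorem 1

*(a)* Suppose first that $L\le2J/3$, and let $G\ne G'$. List their atoms as $A_1,\dots,A_N$, adding zero matrices with zero weight if necessary, and let $A_*=N^{-1}\sum_jA_j$. The function
$$
\widetilde F(u)=e^{u^\top A_*u}\{F_G(u)-F_{G'}(u)\}
$$
is not identically zero and has the same zeros as $F_G-F_{G'}$. On every great circle it has the form (S1), with nodes $\beta_j=\beta(A_j)-\beta(A_*)$. By linearity of $\beta$, these satisfy
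$$
\sum_j\beta_j=0,\qquad\sum_j|\beta_j|^2\le\frac{NL^2}{16},\qquad|\beta_j|\le\frac{N-1}N\cdot\frac L2.
$$
Proposition S3 applies with $a=L/2$ and $R=2J/3$. The first-order term in $\eta$ now vanishes, so
$$
\eta\le\frac{3L^2}{4J}+\frac{9L^2}{32J},\qquad2\Omega\le4J-2+\frac{15L^2}J.
$$
The argument for (S9), applied to $\widetilde F$, shows that $\widetilde F$ does not vanish identically on $\mathcal U$ when $\rho<\pi/(8J-4+30L^2/J)$.

If $L>2J/3$, then $\sqrt{J(J+L)}\le2L\le3L^2/J$, and the claim follows from the upper bound in Theorem 3(a).

*(b)* We may assume that $\varepsilon<\pi/(2n)$. Fix a unit vector $v$, let $h=L/N$ and $y=(u^\top v)^2$, and expand
$$
e^{-hy}\prod_{k=1}^{N-1}\big(e^{-hy}-e^{-h\cos^2\theta_k}\big)=\sum_{j=1}^Nw_je^{-jh(u^\top v)^2}.
$$
The $w_j$ strictly alternate in sign. Along every meridian from $v$, this function has opposite nonzero signs at the polar angles $\theta_k-\varepsilon/2$ and $\theta_k+\varepsilon/2$.

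Replace $v$ in the $j$th term by $v_j$, where $v_1,\dots,v_N$ are distinct directions very close to $v$. By compactness, all these signs are preserved. After rescaling, the perturbed function is $F_G-F_{G'}$, where $G,G'\in\mathcal G(J,L)$ each have $J$ axially symmetric fibers and share no direction.

Every angle in $[0,\pi/2]$ is within $\pi/(2n)$ of some $\theta_k$. So every direction is within $\pi/(2n)+\varepsilon/2$ of a zero of $F_G-F_{G'}$. Let $\mathcal U$ be a finite $\varepsilon/3$-net of the zero set. Then $F_G=F_{G'}$ on $\mathcal U$, and $\rho(\mathcal U)<\pi/(8J-4)+\varepsilon$. ∎
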